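# Sharp Fairness Thresholds for Disagreement Minimization in General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schwartz and Zats [APPROX'22] showed that disagreement minimization in fair Correlation Clustering has no finite approximation in general graphs unless $P=NP$, even if color ratios may be violated by a constant factor. We ask how much fairness an algorithm with a finite approximation guarantee can retain. The *gap* of a cluster is the largest difference between the fractions of two color classes that it contains. Comparing cost to the best exactly fair clustering, we prove the following for every fixed $\varepsilon>0$.

1. For a fixed number of colors there is an $O(\log n)$-approximation in which the *complement* of every cluster is fair up to a factor of $2+\varepsilon$. In particular, every gap is at most $1/2+\varepsilon$. The constants $2$ and $1/2$ are optimal for any finite approximation, unless Vertex Cover can be approximated within a constant below $2$.
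2. If the number of colors is part of the input, the threshold is $2/3$. Gap $2/3+\varepsilon$ allows an $O(\log n)$-approximation, and gap $2/3-\varepsilon$ allows no finite approximation unless $P=NP$, even on disjoint unions of paths.
3. For a fixed number of colors and graphs excluding a fixed minor, the threshold is $0$. There is a constant approximation whose gaps sum to at most $\varepsilon$.

All our algorithms are randomized.

**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** Correlation Clustering, Fairness, Approximation Algorithms, Hardness of Approximation

## 1 Introduction

An instance of `Correlation-Clustering` [6] is an $n$-vertex graph $G=(V,E^+\cup E^-)$ with non-negative edge weights $w$. A $+$ edge asks for its endpoints to be clustered together, and a $-$ edge asks for them to be separated. In `Min-Disagreement` one seeks a partition $\mathcal C$ of $V$, into any number of clusters, that minimizes

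$$\mathrm{cost}(\mathcal C)=\sum_{uv\in E^+:\ \mathcal C(u)\ne\mathcal C(v)}w(uv)+\sum_{uv\in E^-:\ \mathcal C(u)=\mathcal C(v)}w(uv),$$

where $\mathcal C(u)$ is the cluster of $u$. The problem has an $O(\log n)$-approximation in general graphs [11, 14].

Fair clustering, introduced by Chierichetti, Kumar, Lattanzi and Vassilvitskii [13], requires every cluster to mirror the population. The vertices are divided into color classes $V_1,\dots,V_k$, where $|V_i|=h\cdot p_i$ and the integers $p_1,\dots,p_k$ have no common divisor. For $S\subseteq V$ define

$$\mu_i(S)\triangleq\frac{|S\cap V_i|}{|V_i|},\qquad \mathrm{gap}(S)\triangleq\max_i\mu_i(S)-\min_i\mu_i(S).$$

We call $\mu_i(S)$ the *share* of color $i$ in $S$, and $(\mu_1(S),\dots,\mu_k(S))$ the *share vector* of $S$. The set $S$ is *fair* if its colors appear in the ratios $p_1:\ldots:p_k$, which happens exactly when $\mathrm{gap}(S)=0$. Thus the gap is the usual statistical parity difference of the event "belongs to $S$". `Fair-Min-Disagreement` asks for a cheapest clustering all of whose clusters are fair. We denote its cost by $OPT$.

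Approximation algorithms for this problem are known in complete graphs [1, 2, 3]. General graphs were studied by Schwartz and Zats [30], who proved that no finite approximation exists unless $P=NP$. With three colors, their hardness survives a *multiplicative* violation of the color ratios. Their algorithm for maximizing agreements uses a different, *additive* relaxation, in which every color count may be off by $\varepsilon n$. Their hardness results do not address this relaxation, under which all small clusters are acceptable.

This raises a question that, as far as we know, has not been asked: *which relaxations of fairness make a finite approximation of `Fair-Min-Disagreement` possible in general graphs?*

### 1.1 Our Results and Techniques

Throughout, cost is compared to $OPT$, the optimum over exactly fair clusterings, and $0<\varepsilon\le1$. Our algorithms are randomized. Their fairness guarantees always hold, and their cost guarantees hold with high probability. Our lower bounds are stated for deterministic algorithms. The same reductions apply to randomized algorithms, under the randomized form of each hardness assumption.

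A set is fair if and only if its complement is fair, but the two conditions have different approximate versions. Our first result shows that the version for complements can be achieved.

▶ **Theorem 1.** *For every fixed $k$ and $\varepsilon$ there is a polynomial time algorithm that finds a clustering of cost $O(\log n/\varepsilon)\cdot OPT$ in which every cluster $C$ satisfies*
$$\mu_i(V\setminus C)\le(2+\varepsilon)\,\mu_j(V\setminus C)\qquad\text{for all colors } i,j. \tag{1}$$
*In particular, $\mathrm{gap}(C)\le 1/2+\varepsilon$.*

Improving the dependence on $n$ would improve the approximation of `Min-Disagreement`. Indeed, any instance of that problem can be given one color and padded with isolated vertices of the other colors.

Condition (1) is far from exact fairness. Our second result shows that it is essentially all that can be guaranteed. Define the polytope

$$\mathcal R_k\triangleq\{s\in[0,1]^k:\ 1-s_i\le2(1-s_j)\ \text{ for all } i,j\}.$$

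▶ **Theorem 2.** *Fix $k\ge2$, ratios $p_1:\ldots:p_k$, and an open set $\mathcal O\subseteq\mathbb R^k$ that intersects $\mathcal R_k$. Suppose that some polynomial time algorithm has a finite approximation guarantee on instances with these ratios, and never outputs a cluster whose share vector is in $\mathcal O$. Then `Vertex-Cover` has a polynomial time approximation within a constant smaller than $2$.*

Such an approximation of `Vertex-Cover` implies $P=NP$ under the Unique Games Conjecture [22]. A recent preprint [28] proves this implication without the conjecture.

Theorems 1 and 2 settle every relaxation that is defined through share vectors. A share vector satisfying (1), with largest coordinate $\alpha$, is within $\ell_\infty$ distance $\varepsilon$ of $\mathcal R_k$: raise every coordinate that is below $2\alpha-1$ to this value. Now let $\mathcal A$ be any closed set of acceptable share vectors.

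- If $\mathcal R_k\subseteq\mathcal A$, an $O(\log n)$-approximation can stay arbitrarily close to $\mathcal A$.
- If $\mathcal R_k\not\subseteq\mathcal A$, no finite approximation can, under the above hardness of `Vertex-Cover`.

Since $(1/2,0,\dots,0)\in\mathcal R_k$, the constants $2$ and $1/2$ in Theorem 1 are optimal. We also obtain the threshold for the additive relaxation of [30]. Say that a cluster $C$ has *additive violation* at most $\varepsilon$ if some $h_C\in\{1,\dots,h\}$ satisfies $\big||C\cap V_i|-h_Cp_i\big|\le\varepsilon n$ for all $i$.

▶ **Corollary 3.** *Fix $k\ge2$ and ratios $p_1\ge\dots\ge p_k$, and let $\varepsilon^*=\frac{p_1p_2}{2(p_1+p_2)\sum_ip_i}$. For every fixed $\varepsilon>\varepsilon^*$ there is an $O(\log n)$-approximation with additive violation at most $\varepsilon$. For $\varepsilon<\varepsilon^*$ there is no finite approximation with additive violation at most $\varepsilon$, unless `Vertex-Cover` can be approximated within a constant smaller than $2$. For two colors and a ratio of $1:1$, $\varepsilon^*=1/8$.*

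The threshold rises when the number of colors is unbounded.

▶ **Theorem 4.** *Let $k$ be part of the input and let $\varepsilon$ be fixed.*

1. *There is a polynomial time algorithm that finds a clustering of cost $O(\log n/\varepsilon)\cdot OPT$ in which every cluster has gap at most $2/3+\varepsilon$.*
2. *Unless $P=NP$, no polynomial time algorithm with a finite approximation guarantee ensures that every cluster has gap at most $2/3-\varepsilon$, even if $G$ is a disjoint union of paths.*

In contrast, the threshold vanishes when $k$ is fixed and $G$ excludes a minor.

▶ **Theorem 5.** *For every fixed graph $H$, and fixed $k$ and $\varepsilon$, there is a polynomial time algorithm that, given an instance in which $G=(V,E^+\cup E^-)$ is $H$-minor-free, finds a clustering $\mathcal C$ of cost $O_H(k/\varepsilon)\cdot OPT$ with $\sum_{C\in\mathcal C}\mathrm{gap}(C)\le\varepsilon$.*

This also gives multiplicative fairness for almost all vertices. If a cluster $C$ violates some color ratio by a factor larger than $1+\varepsilon$, then $\mathrm{gap}(C)\ge(\varepsilon/2)\mu_i(C)$ for every $i$. Hence, if Theorem 5 is applied with $\varepsilon^2/2$, such clusters contain at most an $\varepsilon$ fraction of each color. The exceptional vertices and the restriction on $G$ are both necessary.

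▶ **Theorem 6.** *Consider two colors and a ratio of $1:1$. Unless $P=NP$, no polynomial time algorithm with a finite approximation guarantee ensures either of the following.*

1. *In planar graphs, every cluster contains both colors.*
2. *In general graphs, at least a fixed positive fraction of each color lies in clusters that contain both colors.*

The table lists the infimum of the gaps that are compatible with a finite approximation, under the hardness assumptions above. We do not determine what happens exactly at $1/2$ and $2/3$.

| | fixed $k\ge2$ | $k$ part of the input |
|---|---|---|
| general graphs | $1/2$ | $2/3$ |
| planar graphs | $0$ | $2/3$ |

**Techniques.** Let $\alpha$ be the share of the largest cluster in an optimal solution. A low diameter partition of an LP metric gives clusters whose shares are at most about $\alpha$. When $\alpha$ is large we keep one large cluster instead. The vertices outside it must cover the $-$ edges, so we round them as in `Vertex-Cover`, and exclude at most about $2(1-\alpha)$ of each color. The two options balance at $\alpha=2/3$.

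To obtain (1) we must also exclude *at least* about $1-\alpha$ of each color, with a small relative error even when $1-\alpha=o(1)$. We couple the metric LP with a configuration LP on a Räcke tree. This lets us sample the excluded set as a union of independent small parts while cutting few $+$ edges.

In minor-free graphs we contract low diameter pieces of a Sherali–Adams solution, and round on a bounded treewidth part of the contracted graph. A $-$ edge that the relaxation almost satisfies cannot be charged to the objective. If it is violated, we evict the lighter of its two pieces. Sparsity ensures that few vertices are evicted.

### 1.2 Related Work

The closest work is [30]. We know of no earlier approximation algorithm for `Fair-Min-Disagreement` in general weighted graphs. Complete instances are treated in [1, 2, 3], and weighted instances with probability constraints in [12]. Exact and parameterized algorithms for complete instances with a structured positive graph appear in [7, 10]. These differ from our minor-free instances, in which non-adjacent pairs carry no label.

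We combine several known tools. Metric LP rounding for `Min-Disagreement`, including a constant approximation for minor-free graphs without fairness, is from [11, 14]. Ahmadian and Negahbani [3] add fairness constraints to this LP, and our constraint (4) is a spreading constraint in the sense of [17]. Rounding at $1/2$ is classical [27], and a factor of $2+\varepsilon$ is known for vertex cover with a fixed number of color-wise coverage requirements [5]. Dynamic programming on cut-approximating trees is Räcke's method for minimum bisection [29]. Baker's technique [4] was combined with the Sherali–Adams hierarchy [31] on minor-free graphs by Magen and Moharrami [26]. The random merging in Lemma 14 follows Lemma 8 of [30].

### 1.3 Preliminaries

For $S\subseteq V$, let $w^+(\delta(S))$ be the weight of the $+$ edges with exactly one endpoint in $S$. The *mass* of $S$ is $\mu(S)\triangleq\sum_i\mu_i(S)$, so $\mu(V)=k$. We use the inequalities

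$$\mathrm{gap}(S)\le\mu(S),\qquad |\mathrm{gap}(S)-\mathrm{gap}(S')|\le\sum_i|\mu_i(S)-\mu_i(S')|.$$

We fix an optimal fair clustering $\mathcal C^*$. Empty sets are dropped from all clusterings.

When an algorithm *guesses* a quantity, it tries all polynomially many values. It discards the resulting clusterings that violate the claimed fairness condition, and returns the cheapest among the rest and $\{V\}$. It therefore suffices to show that the correct guess succeeds with probability at least $1/2$. Repetition then gives high probability.

▶ **Lemma 7** ([9]). *Given a pseudometric $d$ on $n$ points and $\eta>0$, one can efficiently sample a partition into sets of diameter at most $\eta$ that separates each pair $u,v$ with probability $O(\log n/\eta)\cdot d(u,v)$.*

For a tree $T$ with edge capacities and a set $B$ of its nodes, let $\mathrm{cap}_T(B)$ be the total capacity of the edges with exactly one endpoint in $B$.

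▶ **Theorem 8** (Räcke [29]). *One can compute in polynomial time a list of capacitated trees, each containing $V$ among its nodes, such that:*

1. *$w^+(\delta(B\cap V))\le\mathrm{cap}_T(B)$ for every tree $T$ in the list and every set $B$ of its nodes.*
2. *For every $S\subseteq V$, some tree $T$ in the list has a set of nodes $B$ with $B\cap V=S$ and $\mathrm{cap}_T(B)\le O(\log n)\cdot w^+(\delta(S))$.*

The following standard lemma is proved in Appendix A.

▶ **Lemma 9.** *Let $\xi>0$. In a tree with non-negative node weights of total $k$, one can efficiently find at most $k/\xi$ nodes whose removal leaves components of weight at most $\xi$. Likewise, given a tree decomposition of a graph with node weights of total at most $k$, one can find at most $k/\xi$ bags such that removing their union leaves components of weight at most $\xi$.*

## 2 Algorithms for Fair-Min-Disagreement

We begin with an arbitrary number of colors, then refine the algorithm for fixed $k$, and finally turn to minor-free graphs. In Sections 2.1 and 2.2 we set $\eta=\varepsilon/20$.

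### 2.1 Any Number of Colors – A Gap of 2/3

Let $C^*$ be a largest cluster of $\mathcal C^*$. We guess its share $\alpha\in\{1/h,\dots,1\}$ and set $\beta=1-\alpha$. Our relaxation has a pseudometric $d:V\times V\to[0,1]$ and variables $x\in[0,1]^V$. It minimizes

$$L(d)\triangleq\sum_{uv\in E^+}w(uv)\,d(u,v)+\sum_{uv\in E^-}w(uv)\,(1-d(u,v))$$

subject to

$$|x_u-x_v|\le d(u,v)\le x_u+x_v\qquad\forall u,v, \tag{2}$$

$$\frac1{|V_i|}\sum_{v\in V_i}x_v=\beta\qquad\forall i, \tag{3}$$

$$\frac1{|V_i|}\sum_{v\in V_i}(1-d(u,v))\le\alpha(1-x_u)+\min\{\alpha,\beta\}\,x_u\qquad\forall u,i. \tag{4}$$

Let $x$ be the indicator of $V\setminus C^*$, and let $d$ indicate the pairs that $\mathcal C^*$ separates. This solution has value $OPT$. It is feasible because every cluster other than $C^*$ has share at most $\min\{\alpha,\beta\}$.

Given a feasible solution, sample a partition $\mathcal P$ by Lemma 7. Choose $\theta$ uniformly in $[1/2-2\eta,\,1/2-\eta]$ and let $U\triangleq\{v:x_v\ge\theta\}$. Note that $1/\theta\le2+10\eta$, since $\eta\le1/20$. For $A\subseteq V$, the clustering $\mathcal C_A$ consists of:

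- the *core* $V\setminus(U\cup A)$;
- the sets $K\cap U$ and $K\cap(A\setminus U)$ for all $K\in\mathcal P$.

▶ **Lemma 10.** *The following hold.*

1. *There is a random variable $\Phi$ with $\mathbb E[\Phi]=O(\log n/\eta)\cdot L(d)$ such that $\mathrm{cost}(\mathcal P)\le\Phi$, and $\mathrm{cost}(\mathcal C_A)\le\Phi+w^+(\delta(A))$ for every $A\subseteq V$.*
2. *Every $K\in\mathcal P$ has all shares at most $\alpha+2\eta$.*
3. *If $\alpha\ge1/2$, then every set $K\cap U$ has all shares at most $1/2+3\eta$.*

**Proof.** Let $\Phi$ be the sum of three terms: the weight of the $+$ edges cut by $\mathcal P$, the weight $w^+(\delta(U))$, and $L(d)/\eta$. By (2), the set $U$ separates $u$ and $v$ with probability at most $d(u,v)/\eta$. Together with Lemma 7, this bounds $\mathbb E[\Phi]$.

A $+$ edge cut by $\mathcal C_A$ is cut by $\mathcal P$, by $U$ or by $A$. A $-$ edge $uv$ inside a set of $\mathcal P$ has $d(u,v)\le\eta$. A $-$ edge inside the core has $d(u,v)\le x_u+x_v<1-2\eta$. In both cases $1-d(u,v)\ge\eta$, so these edges weigh at most $L(d)/\eta$ in total. This proves the first claim.

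For $u\in K\in\mathcal P$, the left side of (4) is at least $(1-\eta)\mu_i(K)$ and the right side is at most $\alpha$. This gives the second claim. If $\alpha\ge1/2$ and $u\in K\cap U$, the right side equals
$$\tfrac12+(\alpha-\beta)(\tfrac12-x_u)\le\tfrac12+2\eta.$$
Hence $\mu_i(K)\le(1/2+2\eta)/(1-\eta)\le1/2+3\eta$. ◀

**Proof of Theorem 4, part 1.** Solve the relaxation. If $\alpha\le2/3$, output $\mathcal P$, whose gaps are at most $2/3+2\eta$. Otherwise output $\mathcal C_\emptyset$. By (3),
$$\mu_i(U)\le\beta/\theta\le(2+10\eta)/3\le2/3+4\eta$$
for every $i$, so the core has gap at most $2/3+4\eta$. All other clusters have gap at most $1/2+3\eta$. The cost bound follows from Lemma 10 and Markov's inequality. ◀

### 2.2 Beating the Gap of 2/3 for a Fixed Number of Colors

A cluster whose shares are all at most $1/2+3\eta$ satisfies (1), because
$$\frac{1}{1/2-3\eta}\le2+18\eta\le2+\varepsilon. \tag{5}$$
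So we can output $\mathcal P$ if $\alpha\le1/2$, and we can output $\{V\}$ if $\alpha=1$. From now on assume $1/2<\alpha<1$.

The difficulty is that $U$ may contain about $2\beta$ of one color and nothing of another. We repair this with a random set $A$ that contains each vertex $v$ with probability $x_v$. Sampling vertices independently would cut too many $+$ edges, whereas a single random threshold would not give concentration.

#### 2.2.1 A Stronger Relaxation

Set $\xi=\eta^2/(4k)$. We guess a tree $T$ from Theorem 8, a set $Z$ of at most $k/\xi$ nodes of $T$, and a subset $Z_1\subseteq Z$.

Let $P$ be a component of $T-Z$. A *configuration* of $P$ is a set $B\subseteq P$ with $\mu_i(B\cap V)\le\xi\beta$ for all $i$. Its cost $c_P(B)$ is the capacity of the tree edges that touch $P$ and have exactly one endpoint in $B\cup Z_1$. Let $c_0$ be the capacity of the tree edges between $Z_1$ and $Z\setminus Z_1$. For any choice of one configuration $B_P$ per component,
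$$\mathrm{cap}_T\Big(Z_1\cup\bigcup_PB_P\Big)=c_0+\sum_Pc_P(B_P). \tag{6}$$

We add to the relaxation of Section 2.1 a variable $y_{P,B}\ge0$ for each configuration, and the constraints
$$\sum_By_{P,B}=1\quad\forall P,\qquad x_v=\sum_{B\ni v}y_{P,B}\quad\forall P,\ \forall v\in P\cap V,\qquad x_v=\mathbf 1[v\in Z_1]\quad\forall v\in Z\cap V.$$
The new objective is to minimize
$$\log n\cdot L(d)+c_0+\sum_{P,B}c_P(B)\,y_{P,B}. \tag{7}$$

▶ **Lemma 11.** *For fixed $k$ and $\varepsilon$ this relaxation can be solved in polynomial time. For the correct $\alpha$ and some guess $(T,Z,Z_1)$, its value is $O(\log n)\cdot OPT$.*

**Proof.** There are polynomially many constraints. The only non-trivial task in separating the dual is the following: given real prices $\pi_v$, minimize $c_P(B)+\sum_{v\in B\cap V}\pi_v$ over the configurations of $P$. The edges between $P$ and $Z$ can be treated as node costs. Dynamic programming on the tree $P$ then solves this task in time $n^{O(k)}$. Its state records whether the root of the current subtree is chosen, and how many vertices of each color are chosen. Thus the ellipsoid method [20] finds an optimal solution with polynomial support, or reports infeasibility.

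For the value, apply Theorem 8 to $V\setminus C^*$. We get a tree $T$ and a set of nodes $B^*$ with $B^*\cap V=V\setminus C^*$ and $\mathrm{cap}_T(B^*)=O(\log n)\cdot OPT$. Give each vertex of $V_i\setminus C^*$ weight $1/(\beta|V_i|)$, and give all other nodes weight $0$. The total weight is $k$. Take $Z$ from Lemma 9 and let $Z_1=Z\cap B^*$.

Every component $P$ has weight at most $\xi$, so $B^*\cap P$ is a configuration. Choosing these configurations extends the integral solution of Section 2.1. By (6), its value is $\log n\cdot OPT+\mathrm{cap}_T(B^*)$. ◀

#### 2.2.2 Rounding

> **Algorithm 1** Rounding for $1/2<\alpha<1$.
>
> 1. Solve the relaxation (7), and sample $\mathcal P$ and $U$ as in Section 2.1.
> 2. Independently for each component $P$, choose a configuration $B_P$ according to $y_{P,\cdot}$.
> 3. Let $A=V\cap(Z_1\cup\bigcup_PB_P)$ and return $\mathcal C_A$.

▶ **Lemma 12.** *With probability at least $3/4$, every cluster returned by Algorithm 1 satisfies (1).*

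**Proof.** Fix $\theta$ and a color $i$. Since $Z_1\cap V\subseteq U$, the share $\mu_i(A\setminus U)$ is a sum of independent terms, one for each component. Each term lies in $[0,\xi\beta]$. The expectation of the sum is
$$m_i=\frac1{|V_i|}\sum_{v\in V_i\setminus U}x_v\le\beta,$$
so its variance is at most $\xi\beta m_i\le\xi\beta^2$. By Chebyshev's inequality and a union bound, with probability at least $1-k\xi/\eta^2=3/4$ we have
$$|\mu_i(A\setminus U)-m_i|\le\eta\beta\qquad\text{for all } i.$$
Assume that this holds.

The quantity $\mu_i(U)+m_i$ is obtained from the left side of (3) by replacing each $x_v\ge\theta$ by $1$. It therefore lies in $[\beta,\beta/\theta]$. The complement of the core is $U\cup A$, and we get
$$(1-\eta)\beta\le\mu_i(U\cup A)\le(2+11\eta)\beta\qquad\text{for all } i.$$
Since $(2+11\eta)/(1-\eta)\le2+14\eta$, the core satisfies (1).

A cluster contained in $A\setminus U$ has shares at most $(1+\eta)\beta\le1/2+3\eta$. A cluster contained in $U$ has shares at most $1/2+3\eta$ by Lemma 10. Both kinds satisfy (1) by (5). ◀

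**Proof of Theorem 1.** It remains to bound the cost of Algorithm 1. By Theorem 8 and (6),
$$\mathbb E[w^+(\delta(A))]\le c_0+\sum_{P,B}c_P(B)\,y_{P,B}.$$
By Lemma 10, the expected cost is thus $O(1/\eta)$ times (7). For the correct guess this is $O(\log n/\varepsilon)\cdot OPT$, by Lemma 11. With probability at least $1/2$, the cost is at most four times its expectation and the event of Lemma 12 holds.

Finally, (1) implies $\mathrm{gap}(C)=\mathrm{gap}(V\setminus C)\le1-1/(2+\varepsilon)\le1/2+\varepsilon$. ◀

Corollary 3 is derived from Theorems 1 and 2 in Appendix B.

### 2.3 Approximating Minor-Free Instances

We rely on the following known properties.

▶ **Theorem 13.** *For every graph $H$ there is an integer $\kappa\ge1$ such that every simple $H$-minor-free graph $F$ satisfies the following.*

1. *[25] $|E(F)|\le\kappa|V(F)|$.*
2. *[23, 18] Given non-negative edge lengths and $\Delta>0$, one can efficiently sample a partition of $V(F)$ into connected sets such that any two vertices of a set are within distance $\Delta$ in $F$, and an edge of length $t$ is cut with probability at most $\kappa t/\Delta$.*
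3. *[16, 15] For every integer $r\ge2$, one can efficiently partition $V(F)$ into $r$ sets such that deleting any one of them leaves treewidth at most $\kappa r$.*

Let $m$ be non-negative weights on the nodes of $F$. Apply property 1 to the subgraph induced by $\{u:m_u>t\}$ and integrate over $t$. This gives
$$\sum_{uv\in E(F)}\min\{m_u,m_v\}\le\kappa\sum_um_u. \tag{8}$$

We also need a clustering $\mathcal C_0$, not necessarily fair, of expected cost at most $2\kappa\cdot OPT$ (cf. [14]). To get it, minimize $L(d)$ over all pseudometrics with values in $[0,1]$, and apply property 2 to $(V,E^+)$ with lengths $d$ and $\Delta=1/2$.

In this section we set
$$r=\lceil76\kappa k/\varepsilon\rceil,\qquad\eta=1/r,\qquad\xi=\eta^2/(r+1).$$

#### 2.3.1 Reducing to a Constant Number of Labels

A *labeling* is a map $\lambda:V\to\{0,1,\dots,r\}$. Label $0$ marks vertices that we do not attempt to cluster fairly. The *value* of $\lambda$ is the weight of the $+$ edges whose endpoints have different labels, plus the weight of the $-$ edges whose endpoints have the same non-zero label.

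▶ **Lemma 14.** *There is a labeling of value at most $OPT$ whose label classes $S_0^*,\dots,S_r^*$ satisfy*
$$\sum_{a\ge1}\mathrm{gap}(S^*_a)\le\mu(S_0^*)\le\kappa\eta k.$$

**Proof.** Split every cluster of $\mathcal C^*$ into its connected components under the $+$ edges, and call these components *atoms*. Contracting the atoms yields an $H$-minor-free graph.

Give each cluster of $\mathcal C^*$ an independent uniform label from $\{1,\dots,r\}$. All label classes are now fair. Whenever two adjacent atoms from different clusters have the same label, mark the one of smaller mass, breaking ties arbitrarily. By (8), the expected marked mass is at most $\kappa\eta k$. Fix an outcome that achieves this bound, and relabel the marked atoms by $0$. The gaps of the non-zero classes now sum to at most the marked mass.

A $+$ edge inside a cluster of $\mathcal C^*$ lies inside an atom, so its endpoints have the same label. The endpoints of a $-$ edge between different clusters do not share a non-zero label. Hence the value is at most $OPT$. ◀

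We guess the $k(r+1)$ numbers $n_{i,a}=|S_a^*\cap V_i|$, and solve the Sherali–Adams relaxation of level $\ell=(k/\xi+1)(\kappa r+1)+3$. It has a *local distribution* over the labelings of each set of at most $\ell$ vertices, and these distributions agree on common subsets. We write $\widetilde\Pr$ for probabilities under them. For every $Y\subseteq V$ with $|Y|<\ell$, every labeling $\sigma$ of $Y$, and all $i$ and $a$, we require
$$\sum_{v\in V_i}\widetilde\Pr[\lambda|_Y=\sigma,\ \lambda(v)=a]=n_{i,a}\cdot\widetilde\Pr[\lambda|_Y=\sigma]. \tag{9}$$
The objective is to minimize
$$\sum_{uv\in E^+}w(uv)\,\widetilde\Pr[\lambda(u)\ne\lambda(v)]+\sum_{uv\in E^-}w(uv)\,\widetilde\Pr[\lambda(u)=\lambda(v)\ne0].$$
This is an LP of polynomial size. For the correct guess its value is at most $OPT$, by Lemma 14.

The function $d(u,v)\triangleq\widetilde\Pr[\lambda(u)\ne\lambda(v)]$ is a pseudometric. We call a $-$ edge $uv$ *tight* if $\widetilde\Pr[\lambda(u)=\lambda(v)\ne0]\le\eta$.

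#### 2.3.2 Rounding

> **Algorithm 2** Rounding in $H$-minor-free graphs.
>
> 1. Apply property 2 to $(V,E^+)$ with lengths $d$ and $\Delta=\eta$. Call the resulting sets *pieces*. Choose a *center* in each piece, and let $z(v)$ be the center of the piece of $v$.
> 2. Let $F$ be the graph on the pieces in which two pieces are adjacent if a tight edge joins them. A piece has a loop if it contains a tight edge.
> 3. Find a set $D$ of pieces, of total mass at most $\eta k$, such that $F-D$ has treewidth at most $\kappa r$. Compute a tree decomposition of $F-D$ of this width.
> 4. Find a union $Z$ of at most $k/\xi$ bags such that every component of $F-D-Z$ has mass at most $\xi$.
> 5. Label the pieces outside $D$ using Lemma 15. Let $S_a$ be the union of the pieces with label $a$.
> 6. For every edge or loop of $F-D$ whose ends have the same non-zero label, *evict* an end of smaller mass. Let $X$ be the union of the evicted pieces.
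> 7. Return the clusters $S_a\setminus X$ for $a=1,\dots,r$, together with the restriction of $\mathcal C_0$ to $W\triangleq D\cup S_0\cup X$.

We identify a set of pieces with its union. Pieces are connected, so $F$ without its loops is a minor of $G$. Thus step 3 can be done by property 3 and Bodlaender's algorithm [8]. Step 4 uses Lemma 9. By the triangle inequality, $d(v,z(v))\le\eta$ for all $v$.

▶ **Lemma 15.** *One can efficiently sample labels for the centers of the pieces outside $D$ such that:*

1. *The labeling $\sigma$ of the centers of $Z$ follows its local distribution.*
2. *Given $\sigma$, different components of $F-D-Z$ are labeled independently, and each center $z$ gets label $a$ with probability $\widetilde\Pr[\lambda(z)=a\mid\sigma]$.*
3. *For every edge or loop of $F-D$, the labels of the corresponding centers follow their local distribution.*

**Proof.** First sample $\sigma$. Then, independently for each component $J$, restrict the tree decomposition to $J$ and traverse it from the root down. The pieces of a bag that are already labeled are exactly those that it shares with its parent. Sample the labels of its other pieces from the local distribution, conditioned on $\sigma$ and on the shared labels. This involves at most $|Z|+\kappa r+1\le\ell$ centers.

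By induction and consistency, the labels of $Z$ together with those of any one restricted bag follow their local distribution. Every edge or loop of $F-D$ lies in $Z$, or in the union of $Z$ and one restricted bag. All three claims follow. ◀

▶ **Lemma 16.** *For the correct guess, the output $\mathcal C$ of Algorithm 2 satisfies*
$$\mathbb E\Big[\sum_{C\in\mathcal C}\mathrm{gap}(C)\Big]\le19\kappa\eta k.$$

**Proof.** Fix the outcome of steps 1–4. We first bound the evicted mass. For a tight edge $uv$, the local distribution on $\{u,v,z(u),z(v)\}$ gives
$$\widetilde\Pr[\lambda(z(u))=\lambda(z(v))\ne0]\le\eta+d(u,z(u))+d(v,z(v))\le3\eta.$$
By Lemma 15, each edge or loop of $F-D$ causes an eviction with probability at most $3\eta$. Using (8) for the edges, and the total mass $k$ for the loops,
$$\mathbb E[\mu(X)]\le3\eta(\kappa k+k)\le6\kappa\eta k.$$

Next we bound $\Lambda\triangleq\sum_{i}\sum_{a=0}^r|\mu_i(S_a)-\mu_i(S_a^*)|$. Let $m_{i,a}=\mathbb E[\mu_i(S_a)\mid\sigma]$. Lemma 15 and (9) give, respectively,
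$$m_{i,a}=\frac1{|V_i|}\sum_{v\in V_i\setminus D}\widetilde\Pr[\lambda(z(v))=a\mid\sigma],\qquad\mu_i(S_a^*)=\frac1{|V_i|}\sum_{v\in V_i}\widetilde\Pr[\lambda(v)=a\mid\sigma].$$
Therefore
$$\sum_{i,a}|m_{i,a}-\mu_i(S_a^*)|\le\mu(D)+2\sum_{v\notin D}\mu(\{v\})\,\widetilde\Pr[\lambda(v)\ne\lambda(z(v))\mid\sigma].$$
The expectation of the right side over $\sigma$ is at most $\eta k+2\eta k$.

Given $\sigma$, the share $\mu_i(S_a)$ is a non-negative constant plus a sum of independent terms in $[0,\xi]$. So its variance is at most $\xi m_{i,a}$. Since $\sum_am_{i,a}\le1$, the Cauchy–Schwarz inequality gives, for each $i$,
$$\sum_a\mathbb E\big[|\mu_i(S_a)-m_{i,a}|\ \big|\ \sigma\big]\le\sum_a\sqrt{\xi m_{i,a}}\le\sqrt{\xi(r+1)}=\eta.$$
Altogether, $\mathbb E[\Lambda]\le4\eta k$.

Finally, the gaps of the clusters inside $W$ sum to at most $\mu(W)$. Hence
$$\begin{aligned}\sum_{C\in\mathcal C}\mathrm{gap}(C)&\le\sum_{a\ge1}\mathrm{gap}(S_a)+\mu(X)+\mu(W)\\&\le\sum_{a\ge1}\mathrm{gap}(S_a^*)+\mu(S_0^*)+\Lambda+\mu(D)+2\mu(X).\end{aligned}$$
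By Lemma 14, the expectation is at most $(2\kappa+4+1+12\kappa)\eta k\le19\kappa\eta k$. ◀

**Proof of Theorem 5.** Algorithm 2 pays for three kinds of edges.

- *A $+$ edge between different pieces.* An edge $uv$ is of this kind with probability at most $\kappa r\cdot d(u,v)$.
- *A $-$ edge inside a cluster $S_a\setminus X$.* By step 6 such an edge is not tight. Its weight is therefore at most $r$ times its contribution to the relaxation.
- *An edge inside $W$ on which $\mathcal C_0$ disagrees.*

Thus, for the correct guess, the expected cost is at most $(\kappa r+2\kappa)\cdot OPT=O_H(k/\varepsilon)\cdot OPT$. By Lemma 16, the expected sum of the gaps is at most $\varepsilon/4$. With probability at least $1/2$, both quantities are at most four times these bounds. ◀

## 3 Hardness of Fair-Min-Disagreement

All edges in this section have weight $1$. As in [30], we use that an algorithm with a finite approximation guarantee must return a clustering of cost zero whenever $OPT=0$.

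A *block* is a set of vertices that we connect by a path of $+$ edges. A clustering of cost zero never splits a block. To *join* two blocks means to put a $-$ edge between endpoints of their paths.

**Proof of Theorem 2.** It suffices to construct instances with ratios $1:\ldots:1$. Replacing each vertex of color $i$ by a block of $p_i$ vertices then gives the required ratios, and preserves the clusterings of cost zero and their share vectors.

The polytope $\mathcal R_k$ contains $[0,1/2]^k$, so it has a non-empty interior. Hence $\mathcal O\cap\mathcal R_k$ contains a rational point $s$ whose coordinates are positive and not all equal. Choose a rational $0<\zeta<1$ such that $\mathcal O$ contains all points within $\ell_\infty$ distance $\zeta$ of $s$. Define
$$\alpha=\max_is_i,\qquad g_i=\alpha-s_i,\qquad f_i=1-2\alpha+s_i.$$
We have $g_i\ge0$, and $f_i\ge0$ because $s\in\mathcal R_k$. Moreover, $s_i+2g_i+f_i=1$ and $g_i+f_i=1-\alpha$. Let $M$ be a common denominator of the $s_i$.

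Given a graph $F$ with an even number $N$ of vertices, we build an instance from the following parts.

- An *anchor* block $A$, with $s_iMN$ vertices of each color $i$.
- A block $B_v$ for every vertex $v$ of $F$, with $2g_iM$ vertices of each color $i$. We join $B_u$ and $B_v$ whenever $uv\in E(F)$.
- $f_iMN$ single *filler* vertices of each color $i$, each joined to $A$.

Every color has exactly $MN$ vertices.

Suppose that $F$ has an independent set $I$ of size $N/2$. The cluster $A\cup\bigcup_{v\in I}B_v$ has share $s_i+g_i=\alpha$ in every color. Put each of the other $N/2$ blocks in a separate cluster, together with $2f_iM$ fillers of each color $i$. This uses all the fillers, and each such cluster has $2(1-\alpha)M$ vertices of every color. Hence $OPT=0$, and the algorithm returns a clustering of cost zero.

In that clustering, the cluster containing $A$ has no fillers. It is $A\cup\bigcup_{v\in J}B_v$ for some independent set $J$ of $F$, and its shares are $s_i+2g_i|J|/N$. Since $2g_i\le1$ and this share vector is not in $\mathcal O$, we get $|J|>\zeta N$. So we can find an independent set of size $\zeta N$ whenever one of size $N/2$ exists.

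It remains to deduce an approximation for `Vertex-Cover`. By the Nemhauser–Trotter theorem [27], we may assume that the input graph $F_0$ has $N_0$ vertices and a minimum cover of size $\tau\ge N_0/2$. We may also assume $N_0\ge8/\zeta$. There are two cases.

- If $\tau>(1/2+\zeta/4)N_0$, then taking all vertices is a $2/(1+\zeta/2)$-approximation.
- Otherwise, add $t$ isolated vertices to $F_0$, where $\zeta N_0/2\le t\le\zeta N_0/2+2$ and $N_0+t$ is even. The new graph has an independent set containing half of its vertices. The procedure above finds an independent set with at least $\zeta N_0-t\ge\zeta N_0/4$ original vertices. Its complement in $F_0$ is a cover of size at most $(1-\zeta/4)N_0\le(2-\zeta/2)\tau$.

We try both options and return the smaller valid cover. ◀

When $k$ is unbounded, the colors themselves can encode constraints. We use the following result.

▶ **Theorem 17** (Guruswami and Lee [21]). *For all fixed $Q,q\ge2$, given a $Qq$-uniform hypergraph, it is NP-hard to distinguish between the following cases.*

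- *(Yes) The vertices can be partitioned into $q$ classes such that every hyperedge has at least $Q-1$ vertices in each class.*
- *(No) Every partition of the vertices into two sets leaves some hyperedge inside one of the sets.*

**Proof of Theorem 4, part 2.** Apply Theorem 17 with $q=6$ and $Q>3/\varepsilon$. We may assume that every vertex lies in some hyperedge. We create an anchor block $A$, and three blocks $X_v,Y_v,Y'_v$ for every vertex $v$ of the hypergraph. We join $Y_v$ and $Y'_v$, and there are no other $-$ edges. Thus $G$ is a disjoint union of paths.

There is one special color, and there are three colors for every hyperedge $e$. Their vertices are placed as follows.

| color | in $A$ | in other blocks | isolated | total |
|---|---|---|---|---|
| special | $2$ | none | $1$ | $3$ |
| $(e,X)$ | $0$ | one in $X_v$ for each $v\in e$ | $12$ | $6Q+12$ |
| $(e,Y)$ | $3Q$ | one in $Y_v$ for each $v\in e$ | $9$ | $9Q+9$ |
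| $(e,Y')$ | $3Q$ | one in $Y'_v$ for each $v\in e$ | $9$ | $9Q+9$ |

*Yes case.* A union of $j$ classes meets every hyperedge in between $jQ-j$ and $jQ+6-j$ vertices. Let $C$ consist of:

- the anchor $A$;
- the blocks $X_v$ for $v$ in the first four classes;
- the blocks $Y_v$ for $v$ in the first three classes;
- the blocks $Y'_v$ for $v$ in the last three classes.

Then $C$ has between $4Q-4$ and $4Q+2$ vertices of color $(e,X)$. It has between $6Q-3$ and $6Q+3$ vertices of each of the colors $(e,Y)$ and $(e,Y')$. By adding isolated vertices we bring these counts to exactly $4Q+8$ and $6Q+6$, respectively. Now every share of $C$ equals $2/3$, so $\{C,V\setminus C\}$ is fair. It separates $Y_v$ from $Y'_v$ for all $v$, and so $OPT=0$.

*No case.* Consider any clustering of cost zero, and let $C$ be the cluster containing $A$. We find three colors with very different shares in $C$.

1. The special color has share at least $2/3$.
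2. Partition the hypergraph vertices according to whether $Y_v\subseteq C$, and take a hyperedge $e$ inside one side. Either $C$ contains no $Y_v$ with $v\in e$, or it contains all of them and hence no $Y'_v$ with $v\in e$. So some color has share at most $(3Q+9)/(9Q+9)\le1/3+1/Q$.
3. Partition the hypergraph vertices according to whether $X_v\subseteq C$. For a hyperedge $e$ inside one side, color $(e,X)$ has share at most $2/Q$ or at least $1-2/Q$.

If the third share is small we compare it with the first, and if it is large we compare it with the second. In both cases $\mathrm{gap}(C)\ge2/3-3/Q>2/3-\varepsilon$.

Thus an algorithm as in the theorem returns a clustering of cost zero exactly in the Yes case. ◀

**Proof of Theorem 6.** Let $F$ be a graph with $N$ vertices and let $q\le N$. The blue vertices form $q$ disjoint copies of $F$, with all edges labeled $-$. The red vertices form $q$ blocks of size $N$.

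Suppose that $F$ has a proper $q$-coloring. Using a different cyclic shift of it in each copy, we partition the blue vertices into $q$ independent sets of size exactly $N$. Pairing these sets with the red blocks shows that $OPT=0$. Conversely, in any clustering of cost zero, at most $q$ clusters contain a red vertex, and the blue part of each cluster is an independent set.

For part 1, take $q=3$ and $F$ planar, so that the instance is planar. A clustering of cost zero in which every cluster contains a red vertex gives a proper $3$-coloring of $F$. The algorithm would thus decide planar $3$-colorability, which is NP-hard [19].

For part 2, suppose that the algorithm always places a fraction $\zeta>0$ of the blue vertices in clusters containing a red vertex. If $F$ is $q$-colorable, then in some copy we obtain $q$ independent sets that cover $\zeta N$ vertices. Delete these vertices and repeat, until at most $q$ vertices remain. This colors $F$ with $O(q\log N/\zeta)$ colors. Trying all values of $q$ approximates the chromatic number within $O(\log N)$, which is NP-hard [24]. ◀

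## References

1. S. Ahmadi, S. Galhotra, B. Saha, and R. Schwartz. Fair correlation clustering. arXiv:2002.03508, 2020.
2. S. Ahmadian, A. Epasto, R. Kumar, and M. Mahdian. Fair correlation clustering. arXiv:2002.02274, 2020.
3. S. Ahmadian and M. Negahbani. Improved approximation for fair correlation clustering. arXiv:2206.05050, 2022.
4. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41(1), 1994.
5. S. Bandyapadhyay, A. Banik, and S. Bhore. On colorful vertex and edge cover problems. *Algorithmica*, 85, 2023.
6. N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56, 2004.
7. J. Blaha, R. Ganian, K. Gillig, J. S. Højlev, and S. Wietheger. Fair correlation clustering meets graph parameters. arXiv:2602.15683, 2026.
8. H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 25(6), 1996.
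9. G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 34(2), 2005.
10. K. Casel, T. Friedrich, M. Schirneck, and S. Wietheger. Fair correlation clustering in forests. arXiv:2302.11295, 2023.
11. M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. *J. Comput. Syst. Sci.*, 71(3), 2005.
12. K. Chatterjee. Creating robust and fair graph structures for connectivity and clustering. arXiv:2605.20897, 2026.
13. F. Chierichetti, R. Kumar, S. Lattanzi, and S. Vassilvitskii. Fair clustering through fairlets. In *NIPS*, 2017.
14. E. D. Demaine, D. Emanuel, A. Fiat, and N. Immorlica. Correlation clustering in general weighted graphs. *Theor. Comput. Sci.*, 361, 2006.
15. E. D. Demaine, M. Hajiaghayi, and K. Kawarabayashi. Algorithmic graph minor theory: Decomposition, approximation, and coloring. In *FOCS*, 2005.
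16. M. DeVos, G. Ding, B. Oporowski, D. P. Sanders, B. Reed, P. Seymour, and D. Vertigan. Excluding any graph as a minor allows a low tree-width 2-coloring. *J. Combin. Theory Ser. B*, 91, 2004.
17. G. Even, J. Naor, S. Rao, and B. Schieber. Fast approximate graph partitioning algorithms. *SIAM J. Comput.*, 28(6), 1999.
18. J. Fakcharoenphol and K. Talwar. An improved decomposition theorem for graphs excluding a fixed minor. In *APPROX/RANDOM*, 2003.
19. M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1(3), 1976.
20. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
21. V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 38, 2018. Also ECCC TR14-043.
22. S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.*, 74(3), 2008.
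23. P. Klein, S. A. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *STOC*, 1993.
24. C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 41(5), 1994.
25. W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.*, 174, 1967.
26. A. Magen and M. Moharrami. Robust algorithms for Max Independent Set on minor-free graphs based on the Sherali–Adams hierarchy. In *APPROX/RANDOM*, 2009.
27. G. L. Nemhauser and L. E. Trotter. Vertex packings: Structural properties and algorithms. *Math. Program.*, 8, 1975.
28. OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, September 2026.
29. H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.
30. R. Schwartz and R. Zats. Fair correlation clustering in general graphs. In *APPROX/RANDOM*, pages 37:1–37:19, 2022.
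31. H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3(3), 1990.

## A Proof of Lemma 9

**Proof.** Root the tree. While the remaining weight exceeds $\xi$, select a deepest node whose remaining subtree weighs more than $\xi$, and discard this subtree. Each step discards weight more than $\xi$, so at most $k/\xi$ nodes are selected. A component left by removing the selected nodes is either the final remainder, or the remaining subtree of a child of a selected node. In both cases its weight is at most $\xi$.

For a tree decomposition, place the weight of each node of the graph on one bag that contains it, and apply the first part to the tree of bags. If a node is in no selected bag, all of its bags lie in one component of the remaining tree. Adjacent nodes share a bag. Hence the weight of each component of the remaining graph is placed on a single component of the remaining tree, and so it is at most $\xi$. ◀

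## B Proof of Corollary 3

**Proof.** Let $\rho_i=|V_i|/n=p_i/\sum_jp_j$, so that $1/\rho_1+1/\rho_2=1/(2\varepsilon^*)$. With $t=h_C/h$, additive violation at most $\varepsilon$ means that
$$|\mu_i(C)-t|\le\varepsilon/\rho_i\qquad\text{for all } i.$$

If $\varepsilon<\varepsilon^*$, this forces $\mu_1(C)-\mu_2(C)\le\varepsilon/(2\varepsilon^*)<1/2$. Apply Theorem 2 to the open set $\{s:s_1-s_2>\varepsilon/(2\varepsilon^*)\}$, which contains the point $(1/2,0,\dots,0)\in\mathcal R_k$.

If $\varepsilon>\varepsilon^*$, choose $\varepsilon'\in(\varepsilon^*,\varepsilon)$ and use Theorem 1 to make all gaps at most $\varepsilon'/(2\varepsilon^*)$, which is larger than $1/2$. The sum $1/\rho_i+1/\rho_j$ over pairs $i\ne j$ is smallest for the pair $\{1,2\}$. So for every cluster $C$, the intervals $[\mu_i(C)-\varepsilon'/\rho_i,\ \mu_i(C)+\varepsilon'/\rho_i]$ intersect pairwise. They therefore have a common point $t$, which may be taken in $[0,1]$.

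Rounding $t$ to a value in $\{1/h,\dots,1\}$ changes the target count of color $i$ by at most $p_i$. This is at most $(\varepsilon-\varepsilon')n$ unless $n$ is bounded by a constant, in which case the instance can be solved exactly. ◀
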